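\documentclass[a4paper]{siamltex}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\w}{_{\mathcal W}}
\newcommand{\ff}{_{\mathcal F}}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\TT}{\mathbb T}
\newcommand{\cu}{{\bf i}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{On spectral sets and functions of nonnormal quasi-Toeplitz matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $a(z)=\sum_{i\in\ZZ}a_iz^i$ satisfy $\sum_i|ia_i|<\infty$, and let $\Sigma$ be the spectrum of the Toeplitz matrix $T(a)$ on $\ell^2$. We ask when $\|f(T(a))\|\le K\max_\Sigma|f|$ for all $f$ analytic near $\Sigma$. We prove that this holds if no critical value of $a$ lies on $\partial\Sigma$, whatever the self-intersections and winding numbers of the symbol. The bound extends to quasi-Toeplitz matrices $T(a)+E$ with $\sum|e_{i,j}|<\infty$, once $\Sigma$ is enlarged around the eigenvalues and resonances created by $E$.

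For symbols analytic near the unit circle, in particular for all banded Toeplitz matrices, we give a necessary and sufficient condition for the bound. In this class we also characterize similarity to a normal operator, and show that the resolvent grows at most like $\dist(\lambda,\Sigma)^{-4/3}$, with an optimal exponent. Under either condition on $a$, the bound passes to the $m\times m$ sections, uniformly in $m$, on an $O(1/m)$ neighborhood of $\Sigma$. Finally, for analytic symbols with no critical value on $\partial\Sigma$ and with transversal crossings, we bound the numerical rank of $f(T(a))-T(f(a))$ for all bounded analytic $f$ at once.
\end{abstract}

\section{Introduction}
The norm of a function of a normal matrix is the maximum modulus of the function on the spectrum. For nonnormal matrices one usually turns to power series or to the Dunford-Cauchy integral. The resulting estimates need some room between the spectrum and the singularities of the function, and they deteriorate as this room shrinks.

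An important class of nonnormal matrices is formed by the CQT matrices of Bini, Massei and Meini \cite{bmm}. They have the form $A=T(a)+E$, where $T(a)=(a_{j-i})_{i,j\ge1}$, $\sum|ia_i|<\infty$ and $\sum|e_{i,j}|<\infty$. By the two methods just mentioned, it is shown in \cite{bmm} that $f(A)=T(f(a))+E_f$ is again a CQT matrix, and algorithms are derived. These are also applied to finite matrices, with a correction in each of two corners. They are efficient when the corrections have low numerical rank and do not interact. Low ranks are observed in the experiments, and their explanation, in the case of powers, is left open.

In this paper we remove the room between $f$ and the spectrum $\Sigma$ of $T(a)$. The basic question is whether
\begin{equation}\label{eq:main}
\|f(T(a))\|\le K\max_{\lambda\in\Sigma}|f(\lambda)|
\end{equation}
holds in the $\ell^2$ operator norm, with $K$ independent of $f$.

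If $\Sigma$ is replaced by its convex hull, the inequality follows from the results on the numerical range \cite{cp}. For special shapes of the curve $a(\TT)$, such as Jordan curves, certain curves with loops, and curves whose winding numbers have one sign, \eqref{eq:main} follows from the similarity models of Clark and Morrel \cite{cm}, Clark \cite{clark} and Yakubovich \cite{yak}; see also \cite{fgoy}. Peller \cite{peller} gave conditions for similarity to a unitary operator, and resolvent estimates relative to circularly convex sets. For general curves, even the special case $\|(\lambda I-T(a))^{-1}\|\le K/\dist(\lambda,\Sigma)$ of \eqref{eq:main} was unsettled. Golinskii, Kupin and Vishnyakova \cite{gkv} proved it for a class of Laurent polynomials, obtained a quadratic bound for all of them, and left open whether the linear bound always holds. For the finite sections $T_m(a)$, the convergence of pseudospectra \cite{bs,rt} and Widom's formula for the inverse \cite{widom} describe the resolvent at a fixed distance from $\Sigma$.

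Our results are the following.
\begin{enumerate}
\item Inequality \eqref{eq:main} holds if $\sum|ia_i|<\infty$ and $\partial\Sigma$ contains no critical value of $a$. Nothing else is assumed about the curve. For an arbitrary CQT matrix it holds after adding to $\Sigma$ arbitrarily small disks which cover those critical values and the zeros, including boundary zeros, of a perturbation determinant (Theorem \ref{thm:cqt}).
\item For analytic symbols, \eqref{eq:main} is equivalent to an explicit condition on the zeros of $a(z)-\lambda$ (Theorem \ref{thm:iff}). This decides which of these matrices are similar to normal operators (Corollary \ref{cor:normal}). The optimal exponent of resolvent growth in this class is $4/3$. It is attained by a matrix with seven diagonals, so the question of \cite{gkv} has a negative answer (Theorem \ref{thm:43}).
\item When $a$ satisfies the condition in 1 or in 2, \eqref{eq:main} holds for $T_m(a)$, uniformly in $m$, on an $O(1/m)$ neighborhood of $\Sigma$. The decomposition into a Toeplitz part and two corners holds with an error bound which is uniform in $f$ (Theorem \ref{thm:finite} and Corollary \ref{cor:finite}).
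\item Let $a$ be analytic, with no critical value on $\partial\Sigma$ and with transversal crossings. Then the singular values of $f(T(a))-T(f(a))$ decay exponentially, uniformly over all $f$ bounded by $1$ on $\Sigma$, if and only if $\partial\Sigma$ has no crossing of the type found in a figure eight. Such crossings cost a logarithmic factor in the rank (Theorem \ref{thm:rank}).
\end{enumerate}
The last property fails for Hermitian matrices. Here it is nonnormality that keeps the rank low.

The method is to split off the Toeplitz part of the resolvent and to show that the remainder is integrable, in a weak sense, along contours arbitrarily close to $\Sigma$. This adapts Kato's idea of smooth perturbations \cite{kato} to spectra bounded by curves.

Section \ref{sec:pre} collects the tools. Sections \ref{sec:cqt} and \ref{sec:an} treat CQT matrices and analytic symbols, respectively. Section \ref{sec:fin} deals with finite matrices and Section \ref{sec:rank} with the numerical rank. Section \ref{sec:conc} lists some open questions.

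\section{Definitions and preliminaries}\label{sec:pre}
Let $\TT$ be the unit circle and $\mathbb D$ the open unit disk. We denote by $\mathcal W$ the algebra of Laurent series with $\|a\|\w=\sum|a_i|<\infty$, by $\mathcal W_1$ the set of $a\in\mathcal W$ with $a'\in\mathcal W$, and by $\mathcal F$ the set of semi-infinite matrices with $\|E\|\ff=\sum|e_{i,j}|<\infty$. A CQT matrix is $A=T(a)+E$ with $a\in\mathcal W_1$ and $E\in\mathcal F$. A {\em critical value} of $a$ is a number $a(w)$ with $w\in\TT$ and $a'(w)=0$. We write $L(a)=(a_{j-i})_{i,j\in\ZZ}$.

The symbol $\|\cdot\|$ denotes the $\ell^2$ norm and the induced operator norm. With $x\in\ell^2$ we associate the function $x(z)=\sum_{i\ge1}x_iz^{i-1}$ on $\mathbb D$. For a compact set $X$ we put $X_\delta=\{\lambda:\dist(\lambda,X)\le\delta\}$ and $\|f\|_X=\max_X|f|$. The positive constants $C,c$, and those implied by $O(\cdot)$ and $\asymp$, may depend on the matrices and sets under consideration. They never depend on $f,\lambda,\delta,m$ or on the vectors $x,y$.

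\subsection{The resolvent}
We use the following classical facts \cite{bs}. The complement $\Omega$ of the spectrum $\Sigma$ of $T(a)$ consists of the $\lambda\notin a(\TT)$ for which $a-\lambda$ has winding number zero. Hence $\partial\Sigma\subset a(\TT)$. For $\lambda\in\Omega$ there is a factorization $\lambda-a(z)=\ell(z^{-1})r(z)$, where $\ell,r\in\mathcal W$ are power series with no zeros in $\overline{\mathbb D}$, and
\[
R(\lambda):=(\lambda I-T(a))^{-1}=T(1/\ell)^TT(1/r).
\]
Let $l_k,u_k$ be the coefficients of $1/\ell$ and $1/r$, with $l_k=u_k=0$ for $k<0$. Then
\begin{equation}\label{eq:entries}
R(\lambda)_{i,j}=\sum_{k\ge1}l_{i-k}u_{j-k},\qquad
T((\lambda-a)^{-1})_{i,j}=\sum_{k\in\ZZ}l_{i-k}u_{j-k}.
\end{equation}
For $\xi\in\mathbb D$ define the unit vector $v_\xi=(1-|\xi|^2)^{1/2}(\xi^{i-1})_{i\ge1}$. The first formula gives
\begin{equation}\label{eq:gen}
v_\xi^TR(\lambda)v_{\xi'}=\frac{(1-|\xi|^2)^{1/2}(1-|\xi'|^2)^{1/2}}{(1-\xi\xi')\,\ell(\xi)\,r(\xi')}.
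\end{equation}

Matrices in $\mathcal F$ are of trace class. Thus, for $\lambda\in\Omega$, the matrix $\lambda I-A$ is invertible if and only if $\det(I-ER(\lambda))\ne0$. In this case we put
\[
D(\lambda)=(\lambda I-A)^{-1}-T((\lambda-a)^{-1}),
\]
which is a compact operator.

\begin{definition}
A point $\lambda_0\in\overline\Omega$ is a {\em resonance} of $A=T(a)+E$ if $\det(I-ER(\lambda_k))\to0$ for some sequence $\lambda_k\to\lambda_0$ in $\Omega$.
\end{definition}

The resonances form a compact set, which is empty if $E=0$. Those in $\Omega$ are the eigenvalues of $A$ in $\Omega$.

\subsection{Spectral sets and contours}
\begin{definition}
A compact set $X$ containing the spectrum of $A$ is a {\em $K$-spectral set} for $A$ if $\|f(A)\|\le K\|f\|_X$ for all $f$ analytic near $X$. It is a {\em complete} $K$-spectral set if $\|(f_{i,j}(A))\|\le K\max_X\|(f_{i,j})\|$ for all finite matrices $(f_{i,j})$ of such functions.
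\end{definition}

When $K$ is not specified, we mean that some $K$ exists. An {\em enlargement of $\Sigma$ around a compact set $Z$} is the union of $\Sigma$ and finitely many closed disks whose interiors cover $Z$. The disks may be arbitrarily small, and none is needed if $Z$ is empty.

A finite union of segments $\Gamma$ is {\em $M$-regular} if its length inside any disk of radius $h$ is at most $Mh$. A {\em Lipschitz graph} is a rotated graph of a Lipschitz function. We need two known estimates. The first is Carleson's embedding theorem \cite{garnett}. The second is the theorem of Coifman, McIntosh and Meyer \cite{cmm}, in the form given by David \cite{david}.

\begin{theorem}\label{thm:tools}
{\rm(a)} If a positive measure $\nu$ on $\mathbb D$ gives mass at most $Mh$ to every disk of radius $h$, then $\int|x(z)|^2d\nu\le CM\|x\|^2$ for $x\in\ell^2$.

{\rm(b)} If $\gamma$ is a Lipschitz graph and $\Gamma$ is $M$-regular and disjoint from $\gamma$, then
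\[
\int_\Gamma\Big|\int_\gamma\frac{g(w)\,|dw|}{\lambda-w}\Big|^2|d\lambda|\le C_{\gamma,M}\int_\gamma|g(w)|^2|dw|,\qquad g\in L^2(\gamma).
\]
\end{theorem}

\begin{lemma}\label{lem:contour}
Let $X$ be a compact set whose boundary is covered by finitely many Lipschitz graphs. There is $M$ such that, for every $\delta>0$, some compact subset of $X_\delta$ contains $X_{\delta/2}$ in its interior and has an $M$-regular boundary $\Gamma_\delta$.
\end{lemma}

\begin{proof}
In a grid of side $\delta/4$, take the union of the closed squares which meet $X_{\delta/2}$. Its boundary consists of grid edges within distance $\delta$ of $\partial X$. A disk of radius $h\ge\delta$ meets $O(h/\delta)$ edges within distance $\delta$ of a given Lipschitz graph. In a disk of radius $h<\delta$ the whole grid has length $O(h)$.
\end{proof}

We say that $\lambda_0\in\overline\Omega$ is {\em admissible} for $A$ if it is not a resonance and the following holds. There are an open disk $U\ni\lambda_0$ and seminorms $p_\lambda$ on $\ell^2$, induced by semi-inner products and depending continuously on $\lambda\in U\cap\Omega$, such that
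\begin{equation}\label{eq:adm}
|y^TD(\lambda)x|\le Cp_\lambda(x)p_\lambda(y),\qquad
\int_{\Gamma\cap U}p_\lambda(x)^2|d\lambda|\le C_M\|x\|^2
\end{equation}
for every $M$-regular $\Gamma\subset\Omega$. A point of $\Omega$ which is not a resonance is admissible, with $p_\lambda(x)=\|x\|$.

\begin{lemma}\label{lem:global}
Let $X\supset\Sigma$ be as in Lemma \ref{lem:contour}. If every point of the closure of $\mathbb C\setminus X$ is admissible, then $X$ is a complete $K$-spectral set for $A$.
\end{lemma}

\begin{proof}
The spectrum of $A$ lies in $X$. If $f$ is analytic near $X_\delta$ and $\delta\le1$, then
\begin{equation}\label{eq:Ef}
E_f:=f(A)-T(f(a))=\frac1{2\pi\cu}\int_{\Gamma_\delta}f(\lambda)D(\lambda)\,d\lambda.
\end{equation}
Cover the closure of $X_1\setminus X$ with finitely many disks $U$. By \eqref{eq:adm} and the Cauchy-Schwarz inequality, $\|E_f\|\le C\|f\|_{X_\delta}$. Now let $\delta\to0$ and use $\|T(f(a))\|\le\|f\|_X$.

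For matrix valued $f$ the argument is the same, starting from
\[
\Big|\sum_{i,j}f_{i,j}(\lambda)\,y_i^TD(\lambda)x_j\Big|\le C\|f(\lambda)\|\Big(\sum_ip_\lambda(y_i)^2\Big)^{1/2}\Big(\sum_jp_\lambda(x_j)^2\Big)^{1/2}
\]
for vectors $x_j,y_i\in\ell^2$. This follows from the singular value decomposition of $f(\lambda)$, because the sums on the right do not change under unitary recombinations of the vectors.
\end{proof}

\section{Function of a CQT matrix: the bound on the spectrum}\label{sec:cqt}
The norm of $R(\lambda)$ blows up at $\partial\Sigma$. We first show that its entries do not, away from the critical values.

\begin{lemma}\label{lem:entries}
Let $a\in\mathcal W_1$ and suppose that $\lambda_0\in\partial\Sigma$ is not a critical value. Then $\sup_{i,j}|R(\lambda)_{i,j}|\le C$ for all $\lambda\in\Omega$ close to $\lambda_0$.
\end{lemma}

\begin{proof}
For $w\in\TT$ put
\[
q_w(z)=\frac{a(z)-a(w)}{z-w}=\sum_ka_k\frac{z^k-w^k}{z-w}.
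\]
The $k$th term has norm $|ka_k|$ in $\mathcal W$. Hence $w\mapsto q_w$ is continuous from $\TT$ to $\mathcal W$, and $q_w(w)=a'(w)$.

The equation $a(w)=\lambda_0$ has finitely many solutions $w_1,\dots,w_N$ on $\TT$. Fix $s$, and let $w$ minimize $|\lambda-a|$ on a small fixed closed arc centered at $w_s$. As $\lambda\to\lambda_0$ in $\Omega$ we have $w\to w_s$, so $\lambda-a(w)$ is orthogonal to the tangent $\cu wa'(w)$. That is, $\lambda-a(w)=\tau wa'(w)$, where $\tau\ne0$ is real and tends to $0$. With $\zeta_s=(1+\tau)w$ we get
\[
\frac{a(z)-\lambda}{z-\zeta_s}=q_w(z)+\frac{\tau w}{z-\zeta_s}\big(q_w(z)-q_w(w)\big).
\]
Since $\|\tau w/(z-\zeta_s)\|\w=1$, the map $g\mapsto\tau w\,(g-g(w))/(z-\zeta_s)$ has norm at most $2$ on $\mathcal W$. It sends $z^k$ to a function of norm at most $2|k\tau|$, because $\|(z-w)/(z-\zeta_s)\|\w\le2$. So it tends to zero strongly, and $(a-\lambda)/(z-\zeta_s)\to q_{w_s}$ in $\mathcal W$. By partial fractions,
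\[
b_\lambda:=\frac{\lambda-a}{\prod_s(z-\zeta_s)}\ \longrightarrow\ b:=\frac{\lambda_0-a}{\prod_s(z-w_s)}\qquad\hbox{in }\mathcal W,
\]
and $b$ has no zeros on $\TT$.

Denote by $\alpha$ the points $\zeta_s$ in $\mathbb D$, and by $\beta$ the reciprocals of the others. As $\lambda\in\Omega$, the number $n$ of the $\alpha$'s is minus the winding number of $b$. Thus $z^nb$ has a logarithm in $\mathcal W$, and $z^nb_\lambda=\exp(g_1(z^{-1})+g_2(z))$, where the power series $g_1,g_2$ converge in $\mathcal W$ as $\lambda\to\lambda_0$. We may take
\begin{equation}\label{eq:factor}
\ell(z)=e^{g_1(z)}\prod_\alpha(1-\alpha z),\qquad r(z)=e^{g_2(z)}\prod_\beta(z-\beta^{-1}).
\end{equation}
Expand the reciprocals of the two products in partial fractions. The coefficients are bounded, since the $w_s$ are distinct. Hence $R(\lambda)=T(e^{-g_1})^TR_0\,T(e^{-g_2})$, where $R_0$ is a bounded linear combination of matrices with entries
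\[
\sum_{k=1}^{\min(i,j)}\alpha^{i-k}\beta^{j-k}.
\]
For an empty product we take $\alpha=0$ or $\beta=0$. These entries have modulus at most $2/|1-\alpha\beta|\le C$, because $\alpha$ and $1/\beta$ tend to different points $w_s$. The two outer factors multiply the bound by at most $\|e^{-g_1}\|\w\|e^{-g_2}\|\w$.
\end{proof}

\begin{theorem}\label{thm:cqt}
Let $A=T(a)+E$ be a CQT matrix. Let $Z$ consist of the resonances of $A$ and of the critical values of $a$ on $\partial\Sigma$. Then every enlargement $X$ of $\Sigma$ around $Z$ is a complete $K$-spectral set for $A$.

In particular, if $\partial\Sigma$ contains no critical value, then $\Sigma$ is a complete $K$-spectral set for $T(a)$, and for $T(a)+E$ whenever $\|E\|\ff$ is small enough.
\end{theorem}

\begin{proof}
The boundary of $X$ is covered by finitely many circles and by the images of finitely many closed arcs on which $a'\ne0$. It is therefore covered by finitely many Lipschitz graphs. By Lemma \ref{lem:global}, it suffices to show that each $\lambda_0\in\partial\Sigma\setminus Z$ is admissible.

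Extend vectors, and the matrix $E$, by zero to all integer indices. Put
\[
\omega_i=2^{-|i|}+\sum_j(|e_{i,j}|+|e_{j,i}|)+\sum_{j:\,(i-\frac12)(j-\frac12)<0}(|a_{j-i}|+|a_{i-j}|),\qquad i\in\ZZ.
\]
Since $A$ is a CQT matrix, $\sum\omega_i<\infty$. For $\lambda\in\Omega$ near $\lambda_0$, let $G=L((\lambda-a)^{-1})$ and
\[
p_\lambda(x)^2=\sum_{i\in\ZZ}\omega_i\big(|(Gx)_i|^2+|(G^Tx)_i|^2\big).
\]
Each of $(Gx)_i$ and $(G^Tx)_i$ has the form $\int_\TT g(z)(\lambda-a(z))^{-1}|dz|$, where $g$ is independent of $\lambda$ and $\|g\|_{L^2}\le\|x\|$. Small arcs around the points $w_s$ are mapped by $a$ diffeomorphically onto Lipschitz graphs. On the rest of $\TT$ we have $|\lambda-a|\ge c$. So Theorem \ref{thm:tools}(b) applies with a constant independent of $i$, and gives the second inequality in \eqref{eq:adm}.

Write $R=R(\lambda)$ and $W=\operatorname{diag}(\omega_i^{1/2})_{i\ge1}$. The rows of positive index of the equation $(\lambda I-L(a))Gx=x$ give
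\begin{equation}\label{eq:cut}
(Rx)_i=(Gx)_i-\sum_{k\ge1}\sum_{j\le0}R_{i,k}\,a_{j-k}\,(Gx)_j,\qquad i\ge1.
\end{equation}
By Lemma \ref{lem:entries}, the double sum is bounded by $C\sum_j\omega_j|(Gx)_j|\le Cp_\lambda(x)$. Hence $\|WRx\|\le Cp_\lambda(x)$, and likewise $\|WR^Ty\|\le Cp_\lambda(y)$. Using \eqref{eq:cut} again,
\[
\big|y^T\big(R-T((\lambda-a)^{-1})\big)x\big|\le\sum_{k\ge1,\,j\le0}|(R^Ty)_k|\,|a_{j-k}|\,|(Gx)_j|\le\|WR^Ty\|\,p_\lambda(x).
\]
This proves the first inequality in \eqref{eq:adm} when $E=0$.

In general, the Cauchy-Schwarz inequality shows that $E=WBW$ with $\|B\|\le1$. With $S=BWRW$ we have $\det(I-S)=\det(I-ER)$ and
\[
(\lambda I-A)^{-1}-R=RW(I-S)^{-1}BWR.
\]
By Lemma \ref{lem:entries}, the Hilbert-Schmidt norm $\|S\|_{HS}$ and $\tr S=\tr(ER)$ are bounded. Carleman's inequality \cite[Section XI.6]{ds} gives
\[
|\det(I-S)|\cdot\|(I-S)^{-1}\|\le\exp\big(|\tr S|+\tfrac12+\tfrac12\|S\|_{HS}^2\big).
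\]
As $\lambda_0$ is not a resonance, $(I-S)^{-1}$ is bounded near $\lambda_0$, and \eqref{eq:adm} follows.

Finally, suppose that $\partial\Sigma$ contains no critical value. By Lemma \ref{lem:entries} and compactness, the entries of $R(\lambda)$ are bounded on all of $\Omega$, say by $C_0$. Then $|\tr((ER)^k)|\le(C_0\|E\|\ff)^k$. If $C_0\|E\|\ff<1$, the series for the logarithm of the determinant gives $|\det(I-ER)|\ge1-C_0\|E\|\ff$. Thus $Z$ is empty.
\end{proof}

Observe that, by continuity, $f(A)$ is now defined for every uniform limit on $X$ of functions analytic near $X$. It has the form $T(f(a))+E_f$ with $E_f$ compact, although we do not claim that $E_f\in\mathcal F$. If $\mathbb C\setminus X$ has finitely many components, Mergelyan's theorem \cite{gamelin} shows that these limits are all the functions continuous on $X$ and analytic in its interior.

\section{Function of a Toeplitz matrix: analytic symbols}\label{sec:an}
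In this section $a$ is nonconstant and analytic near $\TT$, and critical values are allowed.

\subsection{Balanced symbols}
Fix $\lambda_0\in\overline\Omega$. Let $w_1,\dots,w_N$ be the zeros of $a-\lambda_0$ on $\TT$, with multiplicities $\mu_1,\dots,\mu_N$, so that $N=0$ if $\lambda_0\in\Omega$. For $\lambda$ close to $\lambda_0$ put $t=|\lambda-\lambda_0|$. We have
\begin{equation}\label{eq:local}
a(w_se^{\cu\varphi})-\lambda_0=\kappa_s\varphi^{\mu_s}(1+O(\varphi)),\qquad\kappa_s\ne0.
\end{equation}
So for $t>0$ the function $a-\lambda$ has $\mu_s$ simple zeros near $w_s$. Their distances from $w_s$ and from each other are $\asymp t^{1/\mu_s}$, and $|a'|\asymp t^{1-1/\mu_s}$ at each of them. For $\lambda\notin a(\TT)$, let $\nu_s^-$ of these zeros lie inside $\TT$ and $\nu_s^+$ outside, and set $d_s=\nu_s^--\nu_s^+$.

\begin{definition}\label{def:bal}
The symbol $a$ is {\em balanced} if, for every $\lambda_0\in\partial\Sigma$ and every $\lambda\in\Omega$ sufficiently close to $\lambda_0$,
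\[
\theta_{s,s'}:=\frac{1-d_s}{2\mu_s}+\frac{1+d_{s'}}{2\mu_{s'}}\ge0\qquad\hbox{for all }s,s'.
\]
\end{definition}

This amounts to finitely many conditions. Indeed, by \eqref{eq:local}, near $\lambda_0$ the set $a(\TT)$ is a union of half-branches $\lambda_0+te^{\cu\vartheta(t)}$, where $\vartheta$ is a real analytic function of $t^{1/\mu_s}$. Two half-branches either coincide or are disjoint for small $t>0$. They cut a small disk into finitely many {\em sectors}, in each of which the $d_s$ and the winding number are constant. Moreover, the condition is automatic if all $|d_s|\le1$, so only the critical values need to be tested. This description also shows that $a(\TT)$ is covered by finitely many Lipschitz graphs.

\begin{lemma}\label{lem:count}
Let $\lambda\in\Omega$ be close to $\lambda_0$, and let $\zeta$ be a zero of $a-\lambda$ near $w_s$. Then
\begin{equation}\label{eq:dist}
\dist(\lambda,\Sigma)\le Ct^{1-1/\mu_s}\,\big|1-|\zeta|\big|.
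\end{equation}
Moreover $|d_s|\le2$. If $|d_s|=2$, then $\mu_s$ is even and $\dist(\lambda,\Sigma)\le Ct^{1+1/\mu_s}$.
\end{lemma}

\begin{proof}
To get \eqref{eq:dist}, integrate $a'$ from $\zeta$ to $\zeta/|\zeta|$. In the variable $\varphi$ of \eqref{eq:local}, $\TT$ is the real axis. The zeros are within $Ct^{2/\mu_s}$ of the vertices of a regular $\mu_s$-gon with center $0$ and radius $\asymp t^{1/\mu_s}$. If no vertex is within $Ct^{2/\mu_s}$ of the axis, then $|d_s|\le1$. Otherwise there is one such vertex for odd $\mu_s$ and there are two for even $\mu_s$, while the remaining vertices are equally divided between the two half-planes. Thus $|d_s|\le2$. Equality requires an even $\mu_s$ and a zero with $|1-|\zeta||\le Ct^{2/\mu_s}$, to which we apply \eqref{eq:dist}.
\end{proof}

Since $\theta_{s,s}=1/\mu_s$, a symbol can fail to be balanced only if $\Omega$ reaches the tip of a cusp of the curve from the narrow side, and the curve passes through this tip a second time.

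We now describe $D(\lambda)$. Choose $\rho\in(\frac12,1)$ such that $a-\lambda_0$ is analytic on $\rho^2\le|z|\le\rho^{-2}$ and vanishes there only at the $w_s$. Divide $\lambda-a$ by $\prod(z-\zeta)$, the product being over all its zeros near the $w_s$. By the maximum principle, as $\lambda\to\lambda_0$ the quotient converges uniformly on the annulus to a function without zeros. For $\lambda\in\Omega$ we therefore obtain \eqref{eq:factor} as before. Now the $\alpha$'s are the zeros inside $\TT$, the $\beta$'s are the reciprocals of those outside, and $g_1,g_2$ converge uniformly on $|z|\le1/\rho$. We say that $\alpha$ or $\beta$ {\em belongs to} $w_s$ if the corresponding zero is near $w_s$. Put
\[
c_\alpha=-\alpha/\ell'(1/\alpha),\qquad c_\beta=-\beta/r'(1/\beta),\qquad |x|_\rho=\sum_i\rho^i|x_i|.
\]
If $\alpha$ and $\beta$ belong to $w_s$ and $w_{s'}$, then \eqref{eq:factor} gives
\begin{equation}\label{eq:c}
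|c_\alpha|\asymp t^{(1-\nu_s^-)/\mu_s},\quad |c_\beta|\asymp t^{(1-\nu_{s'}^+)/\mu_{s'}},\quad
|1-\alpha\beta|\asymp\begin{cases}1,&s\ne s',\\ t^{1/\mu_s},&s=s'.\end{cases}
\end{equation}

\begin{lemma}\label{lem:exp}
Let $\lambda\in\Omega$ be close to $\lambda_0$, and let
\[
\mathcal E=|x|_\rho\sum_\alpha|c_\alpha y(\alpha)|+|y|_\rho\sum_\beta|c_\beta x(\beta)|+|x|_\rho|y|_\rho.
\]
For $A=T(a)$ we have
\begin{equation}\label{eq:exp}
y^TD(\lambda)x=-\sum_{\alpha,\beta}\frac{\alpha\beta\,c_\alpha c_\beta}{1-\alpha\beta}\,y(\alpha)x(\beta)+O(\mathcal E).
\end{equation}
If $A=T(a)+E$, where $E$ has finitely many nonzero entries, and $\lambda_0$ is not a resonance, then
\begin{equation}\label{eq:master}
|y^TD(\lambda)x|\le C\sum_{\alpha,\beta}\frac{|c_\alpha y(\alpha)|\,|c_\beta x(\beta)|}{|1-\alpha\beta|}+C\mathcal E.
\end{equation}
\end{lemma}

\begin{proof}
The residue theorem for $z^{-k-1}/r(z)$ on $|z|\le1/\rho$ gives $u_k=\sum_\beta c_\beta\beta^k+O(\rho^k)$ for all $k\in\ZZ$. Therefore
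\[
\hat x_k:=\sum_{j\ge1}u_{j+k-1}x_j=\sum_\beta c_\beta\beta^kx(\beta)+O(\rho^k|x|_\rho),\qquad k\in\ZZ.
\]
The analogous formula holds for $\hat y_k=\sum_{i\ge1}l_{i+k-1}y_i$. For $E=0$, \eqref{eq:entries} gives $y^TD(\lambda)x=-\sum_{k\ge1}\hat y_k\hat x_k$, and \eqref{eq:exp} follows.

If $E$ is supported in a leading $k_0\times k_0$ block, we must add $y^TR(I-ER)^{-1}ERx$. For fixed $k$, the numbers $l_k,u_k$ are bounded, by Cauchy's estimate on $|z|=\frac12$. So the leading block of $R$ is bounded. The matrix $(I-ER)^{-1}E$ is supported in the same block and is bounded by Cramer's rule. For $i\le k_0$,
\[
|(Rx)_i|=\Big|\sum_{k=1}^il_{i-k}\hat x_{1-k}\Big|\le C\sum_\beta|c_\beta x(\beta)|+C|x|_\rho,
\]
and similarly for $(R^Ty)_i$. Since $|1-\alpha\beta|\le2$, we obtain \eqref{eq:master}.
\end{proof}

\subsection{The characterization}
\begin{theorem}\label{thm:iff}
Let $a$ be nonconstant and analytic near $\TT$. The following are equivalent:
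\begin{enumerate}
\item[\rm(i)] $a$ is balanced;
\item[\rm(ii)] $\Sigma$ is a complete $K$-spectral set for $T(a)$;
\item[\rm(iii)] $\Sigma$ is a $K$-spectral set for $T(a)$.
\end{enumerate}
If they hold and $E$ has finitely many nonzero entries, then every enlargement of $\Sigma$ around the resonances of $T(a)+E$ is a complete $K$-spectral set for $T(a)+E$.
\end{theorem}

\begin{proof}
Assume (i). To prove (ii) and the last statement, it suffices to show that every $\lambda_0\in\partial\Sigma$ which is not a resonance is admissible. If $\zeta$ is an $\alpha$ or a $\beta$ belonging to $w_s$, put
\[
q_\zeta(x)=t^{(1/\mu_s-1)/2}|x(\zeta)|,\qquad p_\lambda(x)^2=t^{-1/2}\|x\|^2+\sum_\zeta q_\zeta(x)^2.
\]
Since $2\nu_s^\mp=\mu_s\pm d_s$, formula \eqref{eq:c} gives
\begin{equation}\label{eq:norm}
|c_\alpha y(\alpha)|\asymp t^{(1-d_s)/(2\mu_s)}q_\alpha(y),\qquad
|c_\beta x(\beta)|\asymp t^{(1+d_{s'})/(2\mu_{s'})}q_\beta(x).
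\end{equation}
So a term of the double sum in \eqref{eq:master} is at most $Ct^{\theta_{s,s'}}q_\alpha(y)q_\beta(x)$ if $s\ne s'$, and at most $Cq_\alpha(y)q_\beta(x)$ if $s=s'$. By Lemma \ref{lem:count} the exponents in \eqref{eq:norm} are at least $-\frac14$, whence $\mathcal E\le Cp_\lambda(x)p_\lambda(y)$. As $\theta_{s,s'}\ge0$, the first inequality in \eqref{eq:adm} holds.

Let $\Gamma$ be $M$-regular. Summing over dyadic annuli, we see that for $\epsilon>0$
\begin{equation}\label{eq:dyadic}
\int_{\Gamma\cap\{t\le t_0\}}t^{\epsilon-1}|d\lambda|\le C_\epsilon Mt_0^\epsilon.
\end{equation}
This takes care of the term $t^{-1/2}\|x\|^2$. For the other terms we use Theorem \ref{thm:tools}(a). Let $B$ be a disk of radius $h$. We must show that $\int t^{1/\mu_s-1}|d\lambda|\le CMh$, where the integral is over those $\lambda\in\Gamma\cap U$ for which a zero near $w_s$ lies in $B$. This suffices also for the $\beta$'s, since $z\mapsto1/z$ is bi-Lipschitz near $\TT$. Let $h'$ be the distance of $w_s$ from the center of $B$. If $h'\le2h$, then $t\le Ch^{\mu_s}$, and we apply \eqref{eq:dyadic}. If $h'>2h$, then $t\asymp h'^{\mu_s}$, and $\lambda$ lies in $a(B)$, which has diameter $O(h\,h'^{\mu_s-1})$. The integral is again at most $CMh$. Thus $\lambda_0$ is admissible.

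Clearly (ii) implies (iii). Now suppose that (i) fails. Then $\theta_{s,s'}<0$ throughout some sector contained in $\Omega$, with vertex $\lambda_0$. Averaging the angles of its two sides, we get a path $\lambda(t)=\lambda_0+te^{\cu\vartheta(t)}$ inside the sector, with $t\vartheta'(t)\to0$. In particular $\lambda'(t)$ has a nonzero limit as $t\to0$. Let $\kappa\in(0,1)$ be a constant to be chosen. For small $\tau>0$, let $\gamma$ be the arc $\tau\le t\le(1+\kappa)\tau$, with endpoints $\lambda_1,\lambda_2$. Define
\[
\phi(\lambda)=\frac{(\lambda-\lambda_1)(\lambda_2-\lambda)}{(\lambda_2-\lambda_1)^2},\qquad f_\tau(z)=\int_\gamma\frac{\phi(\lambda)}{\lambda-z}\,d\lambda.
\]
The function $f_\tau$ is analytic off $\gamma$, hence near $\Sigma$, and $f_\tau(T(a))=\int_\gamma\phi(\lambda)R(\lambda)\,d\lambda$.

The functions $f_\tau$ are uniformly bounded. To see this, make the affine change of variable which sends $\lambda_1,\lambda_2$ to $0,1$. For small $\tau$, the arc becomes a graph over $[0,1]$ of slope at most $1$. The bound is then clear for $|z|\ge3$. For $|z|\le3$ it follows from
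\[
f_\tau(z)=\tfrac12-z+z(1-z)\log\frac{z-1}{z}.
\]
Here the imaginary part of the logarithm has modulus at most $2\pi$, since the graph misses a vertical half-line issuing from $z$.

We apply \eqref{eq:gen} with
\begin{equation}\label{eq:test}
\xi=(1-\tau^{1/\mu_s})/w_s,\qquad\xi'=(1-\tau^{1/\mu_{s'}})\,w_{s'}.
\end{equation}
For $\lambda\in\gamma$, we have $|1-\alpha\xi|\asymp\tau^{1/\mu_s}$ if $\alpha$ belongs to $w_s$, and $|\xi'-\beta^{-1}|\asymp\tau^{1/\mu_{s'}}$ if $\beta$ belongs to $w_{s'}$. All the other factors of $\ell(\xi)r(\xi')$ in \eqref{eq:factor} have modulus $\asymp1$. Hence $F(\lambda)=v_\xi^TR(\lambda)v_{\xi'}$ satisfies
\[
|F(\lambda)|\ge c\,\tau^{(1/2-\nu_s^-)/\mu_s+(1/2-\nu_{s'}^+)/\mu_{s'}}=c\,\tau^{\theta_{s,s'}-1}.
\]
As $\lambda$ runs over $\gamma$, a zero near $w_j$ moves by $O(\kappa\tau^{1/\mu_j})$, and $g_1,g_2$ change by $o(1)$ as $\tau\to0$. Thus $F(\lambda)/F(\lambda_1)=1+O(\kappa)+o(1)$ on $\gamma$. Moreover $\int_\gamma\phi\,d\lambda=(\lambda_2-\lambda_1)/6$ and $\int_\gamma|\phi|\,|d\lambda|\le C|\lambda_2-\lambda_1|$. Fixing $\kappa$ small enough, we obtain
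\[
\|f_\tau(T(a))\|\ge\Big|\int_\gamma\phi F\,d\lambda\Big|\ge c\,\tau^{\theta_{s,s'}}\to\infty\qquad(\tau\to0).
\]
So (iii) fails.
\end{proof}

\begin{corollary}\label{cor:normal}
Let $a$ be nonconstant and analytic near $\TT$. Then $T(a)$ is similar to a normal operator if and only if $a$ is balanced and $a-\lambda$ has winding number zero for every $\lambda\notin a(\TT)$.
\end{corollary}

\begin{proof}
Similarity to a normal operator implies (iii). It also forces the Fredholm indices, hence the winding numbers, to vanish. Conversely, the conditions give (ii) and $\Sigma=a(\TT)$. This set has zero area, so the rational functions are dense in $C(\Sigma)$ by the Hartogs-Rosenthal theorem \cite{gamelin}. Thus $f\mapsto f(T(a))$ extends to a completely bounded unital homomorphism of $C(\Sigma)$. Such a map is similar to a contractive homomorphism \cite[Theorem 9.1]{paulsen}, which is a $*$-homomorphism.
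\end{proof}

\subsection{Growth of the resolvent}
\begin{theorem}\label{thm:43}
If $a$ is nonconstant and analytic near $\TT$, then
\[
\|(\lambda I-T(a))^{-1}\|\le C\dist(\lambda,\Sigma)^{-4/3}\qquad\hbox{for }0<\dist(\lambda,\Sigma)\le1.
\]
For $a(z)=\frac14(z+z^{-1})^2+\frac{\cu}8(z+z^{-1})^3$, the reverse inequality holds, with another constant, for all small $\lambda>0$.
\end{theorem}

\begin{proof}
Write $\varrho=\dist(\lambda,\Sigma)$. By compactness it suffices to work near a point $\lambda_0\in\partial\Sigma$. The Toeplitz part of the resolvent has norm at most $1/\varrho$. From $|x(\zeta)|\le(1-|\zeta|)^{-1/2}\|x\|$ and \eqref{eq:dist} we get $q_\zeta(x)\le C\varrho^{-1/2}\|x\|$. By Lemma \ref{lem:count}, each power of $t$ in \eqref{eq:norm} is either bounded, or equal to $t^{-1/(2\mu)}$ with $\mu\ge2$ and $\varrho\le Ct^{1+1/\mu}$. In the latter case it is at most $C\varrho^{-1/(2\mu+2)}\le C\varrho^{-1/6}$. Estimating the terms of \eqref{eq:master} as in the previous proof gives $\|D(\lambda)\|\le C\varrho^{-4/3}$.

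In the example, $a=u^2+\cu u^3$ with $u=(z+z^{-1})/2$. Hence $\Sigma$ is the arc $\{u^2+\cu u^3:-1\le u\le1\}$. For $\lambda_0=0$ we have $w_1=\cu$, $w_2=-\cu$ and $\mu_1=\mu_2=2$. Let $\lambda=h^2$ with $h>0$ small, so that $\varrho\asymp h^3$. The small solutions of $u^2+\cu u^3=h^2$ are $u=\pm h-\frac{\cu}2h^2+O(h^3)$. Since $\operatorname{Im}u=\frac12(|z|-|z|^{-1})\sin\arg z$, both zeros near $\cu$ are inside $\TT$ and both zeros near $-\cu$ are outside. All four are at distance $\asymp h^2$ from $\TT$. Choose one $\alpha$ and one $\beta$, and take $\xi=\bar\alpha$, $\xi'=\bar\beta$ in \eqref{eq:gen}. Then $|\ell(\xi)|$ and $|r(\xi')|$ are $O(h^2\cdot h)$. Therefore $\|R(\lambda)\|\ge ch^2/h^6\ge c\varrho^{-4/3}$.
\end{proof}

\section{Function of a finite quasi-Toeplitz matrix}\label{sec:fin}
Let $[B]_m$ be the leading $m\times m$ submatrix of $B$, let $T_m(a)=[T(a)]_m$, and let $J$ be the $m\times m$ flip matrix. Given $a\in\mathcal W_1$ and $E^\pm\in\mathcal F$, consider
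\[
A_m=T_m(a)+[E^+]_m+J[E^-]_mJ.
\]
Its corners are modeled by $A^+=T(a)+E^+$ and $A^-=T(a)^T+E^-$. Put
\[
E_f^+=f(A^+)-T(f(a)),\qquad E_f^-=f(A^-)-T(f(a))^T,
\]
\[
\eta_m=\frac1m+\sum_{\max(i,j)>m/6}\big(|e^+_{i,j}|+|e^-_{i,j}|\big).
\]

\begin{theorem}\label{thm:finite}
Let $X$ be as in Lemma \ref{lem:contour}, and a complete $K$-spectral set for both $A^+$ and $A^-$. There are $c_0,K',C$ such that, if $c_0\eta_m\le\delta\le1$, then $X_\delta$ is a $K'$-spectral set for $A_m$, and
\begin{equation}\label{eq:corners}
\big\|f(A_m)-T_m(f(a))-[E_f^+]_m-J[E_f^-]_mJ\big\|\le C\,\frac{\eta_m}\delta\,\|f\|_{X_\delta}
\end{equation}
for all $f$ analytic near $X_\delta$. If $a$ is a Laurent polynomial and $E^\pm$ have finitely many nonzero entries, the right-hand side can be multiplied by $e^{-cm\delta}$.
\end{theorem}

The proof uses mean square resolvent estimates, of the kind that appear in similarity criteria \cite{dey}, and the exponential weights of Combes and Thomas \cite{ct}.

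\begin{proof}
Since $m\ge c_0$, we may assume that $m$ is large. We say that $B$ has property (P) if $\|(\lambda I-B)^{-1}\|\le C/\delta$ for $\lambda\notin X_{\delta/2}$ and
\[
\int_{\Gamma_\delta}\big(\|(\lambda I-B)^{-1}x\|^2+\|(\lambda I-B^T)^{-1}x\|^2\big)|d\lambda|\le\frac C\delta\|x\|^2.
\]
Every $B$ for which $X$ is a complete $K$-spectral set has this property. Indeed, $\int_{\Gamma_\delta}|\lambda-z|^{-2}|d\lambda|\le C/\delta$ for $z\in X$. It suffices to apply the definition to the column and to the row with entries $h_k^{1/2}(\lambda_k-z)^{-1}$, where $\lambda_k,h_k$ are the nodes and weights of a Riemann sum. In particular (P) holds for $A^\pm$. It also holds for the normal matrix $L=L(a)^T$, whose spectrum $a(\TT)$ is the essential spectrum of $A^+$.

{\em Step 1: $A_m$ has property (P).} Let $\chi_i=1$ for $i\le2m/3$ and $\chi_i=0$ for $i\ge5m/6$, with linear interpolation in between. We regard $\chi$ as a diagonal matrix acting between any two of the spaces $\mathbb C^m$ and $\ell^2$. The Toeplitz parts contribute to $\chi A_m-A^+\chi$ the entries $(\chi_i-\chi_j)a_{j-i}$, hence a matrix of norm at most $6\|a'\|\w/m$. The entries of $E^\pm$ contribute only if $\max(i,j)>m/6$. So $\|\chi A_m-A^+\chi\|\le C\eta_m$. The same holds for the pair $JA_mJ$, $A^-$, and for the transposed pairs.

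Put $B=A^+\oplus A^-$ and $Vx=(\chi x,\chi Jx)$. Then $\|x\|\le\|Vx\|\le2\|x\|$ and
\[
Vx=(\lambda I-B)^{-1}V(\lambda I-A_m)x+(\lambda I-B)^{-1}(VA_m-BV)x.
\]
For $\lambda\notin X_{\delta/2}$ and large $c_0$, the last term has norm at most $\|x\|/2$. Hence $\lambda I-A_m$ is invertible and $\|(\lambda I-A_m)^{-1}x\|\le2\|(\lambda I-B)^{-1}Vx\|$. The transposes are treated in the same way.

{\em Step 2: the two corners.} If $B$ and $B'$ have property (P), and $V$ is bounded, then
\begin{equation}\label{eq:comm}
f(B)V-Vf(B')=\frac1{2\pi\cu}\int_{\Gamma_\delta}f(\lambda)(\lambda I-B)^{-1}Y(\lambda I-B')^{-1}d\lambda,
\end{equation}
where $Y=BV-VB'$. By the Cauchy-Schwarz inequality, this has norm at most $C\delta^{-1}\|Y\|\,\|f\|_{X_\delta}$. We write $\approx$ for equality up to the right-hand side of \eqref{eq:corners}.

Let $P$ and $Q$ be the projectors on the coordinates $i\le\lceil m/2\rceil$ and $i\ge m/2$. Let $\psi_i=0$ for $i\le m/6$ and $\psi_i=1$ for $i\ge m/3$, again with linear interpolation. As in Step 1, the four matrices
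\begin{equation}\label{eq:four}
A_m\chi-\chi A^+,\qquad A^+\chi-\chi A^+,\qquad A^-\psi-\psi L,\qquad L\psi-\psi L
\end{equation}
have norm $O(\eta_m)$. Since $\chi P=P$ and $\psi Q=Q$, formula \eqref{eq:comm} gives
\begin{align*}
f(A_m)P&\approx\chi f(A^+)P\approx f(A^+)P&&\hbox{on the rows }1,\dots,m,\\
f(A^-)Q&\approx\psi f(L)Q\approx f(L)Q&&\hbox{on the rows of positive index.}
\end{align*}
The first line says that $(f(A_m)-T_m(f(a))-[E_f^+]_m)P\approx0$. The second says that $E_f^-Q\approx0$, so that $J[E_f^-]_mJP\approx0$. This proves \eqref{eq:corners} for the first $\lceil m/2\rceil$ columns. The others are obtained by exchanging the corners. Since $\|E_f^\pm\|\le(K+1)\|f\|_X$, we also get $\|f(A_m)\|\le K'\|f\|_{X_\delta}$.

{\em Step 3: the banded case.} Let $Y$ be one of the matrices \eqref{eq:four}. Let $(B',\Pi)$ be $(A^+,P)$ for the first two and $(L,Q)$ for the last two. For large $m$, the nonzero columns of $Y$ are at distance at least $m/7$ from the index set $\mathcal I$ of $\Pi$. Let $W$ be diagonal with entries $\exp(c_1\delta\min(m,\dist(i,\mathcal I)))$, and let $B''=WB'W^{-1}$. Since $B'$ is banded, $\|B''-B'\|\le Cc_1\delta$ for $0<c_1\le1$. For small $c_1$, a Neumann series gives $\|(\lambda I-B'')^{-1}x\|\le2\|(\lambda I-B')^{-1}x\|$ on $\Gamma_\delta$. Finally,
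\[
Y(\lambda I-B')^{-1}\Pi=YW^{-1}(\lambda I-B'')^{-1}\Pi,\qquad\|YW^{-1}\|\le e^{-c_1m\delta/7}\|Y\|.
\]
So each of the four estimates of Step 2 gains the factor $e^{-c_1m\delta/7}$.
\end{proof}

\begin{corollary}\label{cor:finite}
Suppose that $a\in\mathcal W_1$ has no critical value on $\partial\Sigma$, or that $a$ is analytic and balanced. Then there are $c_0,K$ such that
\[
\|f(T_m(a))\|\le K\|f\|_{\Sigma_{c_0/m}}
\]
for all $m\ge c_0$ and all $f$ analytic near $\Sigma_{c_0/m}$. Conversely, a nonconstant analytic symbol with this property is balanced.
\end{corollary}

\begin{proof}
A matrix and its transpose have the same complete $K$-spectral sets. So the first part follows from Theorems \ref{thm:cqt}, \ref{thm:iff} and \ref{thm:finite}. Conversely, the inequality bounds $(\lambda I-T_m(a))^{-1}$ as $m\to\infty$, for each $\lambda\in\Omega$. These inverses therefore converge strongly to $R(\lambda)$. This gives \eqref{eq:main} for rational $f$, hence for all $f$ by Runge's theorem, and Theorem \ref{thm:iff} applies.
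\end{proof}

\section{The numerical rank of the correction}\label{sec:rank}
For Hermitian matrices, a bound on $f$ gives no decay of the singular values $\sigma_j(E_f)$. For instance, let $a=z+z^{-1}$ and let $f$ be the polynomial with $f(a)=z^k+z^{-k}$. Then $\|f\|_\Sigma=2$, while $E_f$ has entries $-1$ for $i+j=k$ and zeros elsewhere. It has $k-1$ singular values equal to $1$. Curves in general position behave quite differently.

Let $a$ be analytic near $\TT$, with no critical value on $\partial\Sigma$, and let $\lambda_0\in\partial\Sigma$. The number $n$ of the $\alpha$'s in \eqref{eq:factor} is the same for all $\lambda\in\Omega$ near $\lambda_0$. We call $\lambda_0$ {\em two-sided} if $0<n<N$, that is, if zeros of $a-\lambda$ approach $\TT$ from both sides. A Jordan curve traversed once has no two-sided points. A transversal double point is two-sided exactly when the winding numbers around it are $0,1,0,-1$, as in a figure eight.

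\begin{theorem}\label{thm:rank}
Let $a$ be analytic near $\TT$, with no critical value on $\partial\Sigma$. Assume that the branches through each two-sided point have pairwise distinct tangent lines. Let $E$ have finitely many nonzero entries, and let $X$ be an enlargement of $\Sigma$ around the resonances of $A=T(a)+E$.
\begin{enumerate}
\item[\rm(a)] If there is no two-sided point, then $\sigma_j(E_f)\le Ce^{-cj}\|f\|_X$ for all $f$ analytic near $X$.
\item[\rm(b)] In any case, $\sigma_j(E_f)\le Ce^{-cj/\log(2/\delta)}\|f\|_{X_\delta}$ for $0<\delta\le1$ and all $f$ analytic near $X_\delta$.
\item[\rm(c)] If there is a two-sided point and $E=0$, then for every small $\delta$ there is a rational $f$ with $\|f\|_{\Sigma_\delta}\le1$ and $\sigma_j(E_f)\ge c$ for all $j\le c\log(1/\delta)$.
\end{enumerate}
\end{theorem}

The upper bounds use Blaschke products, as is customary for the approximation numbers of composition operators \cite{lqr}.

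\begin{proof}
Cover the closure of $X_1\setminus X$ with finitely many small disks in which \eqref{eq:master} holds. Let $\rho$ be the largest of the corresponding parameters. All the multiplicities are $1$, so the quantities in \eqref{eq:c} are $\asymp1$. The double sum in \eqref{eq:master} is empty unless the center $\lambda_0$ of the disk is two-sided.

At a two-sided center, the zero $\zeta_s$ near $w_s$ satisfies
\[
|\zeta_s|-1=\operatorname{Re}\frac{\lambda-\lambda_0}{w_sa'(w_s)}+O(t^2).
\]
The tangent lines are distinct, so at least one of any two zeros is at distance $\ge ct$ from $\TT$. On $\Gamma_\delta$ we have $t\ge\delta/2$. Hence, in each pair $\alpha,\beta$, one of the two points lies in a set
\[
\{\zeta\in\mathbb D:\ 1-|\zeta|\ge c\max(|\zeta-w|,\delta)\},
\]
where $w$ is one of the finitely many points $w_s^{\pm1}$. These sets are covered by $O(\log(2/\delta))$ disks of the form $|\zeta-\zeta'|\le\frac12|1-\overline{\zeta'}\zeta|$, since a bounded number suffices for each dyadic range of $1-|\zeta|$. Let $\Theta$ be the Blaschke product with zeros at $0$ and at the points $\zeta'$. In case (a) we simply have $\Theta(z)=z$.

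The vectors with $x(z)=\Theta(z)^k\tilde x(z)$, $\tilde x\in\ell^2$, form a subspace of codimension $k\deg\Theta$, and $\|\tilde x\|=\|x\|$. Let $x,y$ lie in this subspace. Their first $k$ entries vanish, so $|x|_\rho\le C\rho^k\|x\|$, and likewise for $y$. Also $|y(\alpha)x(\beta)|\le2^{-k}|\tilde y(\alpha)\tilde x(\beta)|$. Thus \eqref{eq:master} gives, on $\Gamma_\delta$,
\[
|y^TD(\lambda)x|\le C\rho^k\Big(\|\tilde y\|+\sum_\alpha|\tilde y(\alpha)|\Big)\Big(\|\tilde x\|+\sum_\beta|\tilde x(\beta)|\Big).
\]
Inserting this in \eqref{eq:Ef} and integrating as in Theorem \ref{thm:iff}, we get $|y^TE_fx|\le C\rho^k\|f\|_{X_\delta}\|x\|\,\|y\|$. Therefore $\sigma_{2k\deg\Theta+1}(E_f)\le C\rho^k\|f\|_{X_\delta}$ for all $k\ge0$. This proves (b), and also (a) on letting $\delta\to0$.

To prove (c), we may assume that the two-sided point is $0$. Every sector at $0$ has a positive opening. So $\Omega$ contains a segment $te^{\cu\vartheta}$, $0<t\le t_0$, on which $\dist(\lambda,\Sigma)\ge ct$. Along it, an $\alpha$ belongs to some $w_s$ and a $\beta$ to some $w_{s'}$. For a constant $\kappa\in(0,1)$ put $\lambda_k=t_0\kappa^ke^{\cu\vartheta}$ and
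\[
\phi_k(z)=\frac{\lambda_k}{\lambda_k-z}-\frac{\lambda_{k+1}}{\lambda_{k+1}-z},\qquad E_{\phi_k}=\lambda_kD(\lambda_k)-\lambda_{k+1}D(\lambda_{k+1}).
\]
Take $y=v_\xi$ and $x=v_{\xi'}$ as in \eqref{eq:test}, with $\tau=|\lambda_k|$. For $\lambda=\lambda_k$, one term of \eqref{eq:exp} has modulus $\asymp1/\tau$ and the rest is $O(1)$. Moreover $|y^TD(\lambda_{k+1})x|\le C/\tau$ with $C$ independent of $\kappa$, since $x(z)$ and $y(z)$ are $O(\tau^{-1/2})$ on $\mathbb D$. Choosing $t_0$ and $\kappa$ small, we get $\|E_{\phi_k}\|\ge c$ for all $k\ge0$.

Keep the indices with $|\lambda_{k+1}|\ge C\delta$, for a large $C$. Their number is $\Lambda\asymp\log(1/\delta)$. For the poles involved and for $z\in\Sigma_\delta$, we have $|\lambda_k-z|\ge c(|\lambda_k|+|z|)$. Hence
\[
\sum_k|\phi_k(z)|\le C\sum_k\Big(\frac{|z|}{|\lambda_{k+1}|+|z|}-\frac{|z|}{|\lambda_k|+|z|}\Big)\le C.
\]
By the parallelogram law for the Hilbert-Schmidt norm, some choice of signs in $f=\sum\pm\phi_k$ gives $\sum_j\sigma_j(E_f)^2\ge c\Lambda$. By (b), $\sigma_1(E_f)\le C$ and $\sum_j\sigma_j(E_f)\le C\Lambda$. So the singular values below $\epsilon$ contribute at most $C\epsilon\Lambda$ to the sum of squares. For a small fixed $\epsilon$, at least $c\Lambda$ of them must therefore be $\ge\epsilon$. It remains to divide $f$ by a constant.
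\end{proof}

In case (a), with $E=0$, the choice $f(z)=z^k$ gives $\sigma_j(T(a)^k-T(a^k))\le Ce^{-cj}\max_\TT|a|^k$. This is the behavior reported in \cite{bmm}. For these symbols it is shared by all functions bounded on the spectrum.

\subsection{Computational aspects}
Under the hypotheses of Corollary \ref{cor:finite}, a polynomial or rational approximation of $f$ with error $\epsilon$ on $\Sigma_{c_0/m}$ approximates $f(T_m(a))$ with error at most $K\epsilon$, whatever its degree and the size $m$. The next result bounds the storage needed for the answer.

\begin{corollary}
Let $a$ be a Laurent polynomial satisfying the hypotheses of Theorem \ref{thm:rank}. There are $c_0,C$ with the following property. Let $0<\epsilon\le\frac12$, suppose that $\delta=c_0\log(1/\epsilon)/m\le1$, and let $f$ be analytic near $\Sigma_\delta$. Then there is a matrix $S$ with
\[
\|f(T_m(a))-T_m(f(a))-S\|\le\epsilon\|f\|_{\Sigma_\delta},\qquad\operatorname{rank}S\le C\log(1/\epsilon)\log m.
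\]
If there is no two-sided point, the factor $\log m$ can be omitted.
\end{corollary}

\begin{proof}
For large $c_0$, the error in the banded case of Theorem \ref{thm:finite} is at most $\frac\epsilon3\|f\|_{\Sigma_\delta}$. Truncate the singular value expansions of $E_f^+$ and $E_f^-=(E_f^+)^T$ at this same level, and apply Theorem \ref{thm:rank}.
\end{proof}

\section{Conclusions}\label{sec:conc}
We have shown that a function of a CQT matrix is controlled by its values on the spectrum, provided that some room is left around the resonances and the critical values on the boundary. For Toeplitz matrices with analytic symbols we have determined exactly when no room is needed. The bounds carry over to finite matrices. For analytic curves in general position they give low rank corrections for all bounded analytic functions simultaneously.

Some questions remain open. Our constants come from compactness arguments, and computable estimates would be useful. At a resonance on $\partial\Sigma$ we do not know exactly when the enlargement can be dispensed with. It would also be interesting to find the analogue of Definition \ref{def:bal} for block symbols, whose factorization may have nonzero partial indices.

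\end{document}
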